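# A Rank–Nullity Proof of the Facet Theorem for Vitality Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Walteros introduced the vitality inequalities for binary interdiction games and gave two conditions under which they define facets. We prove their theorem with one application of the rank–nullity formula, which also gives the exact dimension of the induced face. The setting is theirs: the leader may interdict any subset of a finite ground set, and every critical structure has at least two elements. We recover the sufficiency of the two conditions and the necessity of the first exactly as stated. The necessity of the second, originally asserted for equal nonzero coefficients, is false without a hypothesis that the original proof uses tacitly: the generating set must be the support of the inequality. We give a four-element counterexample. Under that hypothesis, which excludes no vitality inequality, we prove necessity whether or not the coefficients are equal.

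**Keywords:** Interdiction, Set Covering, Vitality Inequalities, Facets, Polyhedral Analysis.

## 1 Introduction and Motivation

In a binary interdiction game, a leader removes elements of a ground set so that a follower can use none of a family of *critical structures*, such as the short paths or the light spanning trees of a graph. Wei and Walteros [9] attach a *vitality inequality* to every set $S$ that contains a critical structure. Their main result [9, Theorem 5] concerns when this inequality defines a facet of the convex hull of the leader's feasible strategies. It assumes, as we do throughout, that every subset of the ground set is an available strategy and that critical structures have at least two elements.

The theorem makes three assertions, and the proof in [9] has a different argument for each. We show that all three can be decided by one computation. Take the linear span of the strategies that satisfy the inequality with equality, and project it onto the support of the inequality. The first facet condition says that the image is as large as possible. The second, applied to the support, says the same of the kernel.

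The contributions of this note are the following.

1. We give a short, self-contained proof of the facet theorem. It uses no result of [9] and no lifting theorem.
2. The same proof characterizes the facet-defining vitality inequalities without the equal-coefficient restriction of [9], and gives the dimension of the face in every case.
3. We correct the last assertion of the theorem. It can fail when $S$ is strictly larger than the support of the inequality. It holds when the two sets coincide, and shrinking $S$ to the support never changes the inequality.

Section 2 reviews related work and Section 3 fixes the model. Section 4 contains the proof and two examples, and Section 5 concludes.

## 2 Background and Previous Work

### 2.1 The Original Proof

Vitality inequalities extend several problem-specific families, including the cactus inequalities for spanning tree interdiction [10]. The only earlier proof of their facet theorem that we know is the one in [9]. All our references to that paper, including the correction, concern the 2021 preprint; we have not compared it with the journal version.

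For sufficiency, Wei and Walteros construct two families of feasible solutions whose joint affine independence must then be checked. For the necessity of the first condition, they split a matrix of solutions into two blocks and bound its rank. For the necessity of the second, they enlarge $S$ by one element, analyze the vital components of the enlarged set, and combine its vitality inequality with a variable bound. This last step is where they require equal coefficients.

### 2.2 Facets of the Set Covering Polytope

Facet criteria for set covering were given by Cornuéjols and Sassano [2] for coefficients in $\{0,1\}$, by Balas and Ng [1] for $\{0,1,2\}$, and by Sánchez-García, Sobrón, and Vitoriano [7] for $\{0,1,2,3\}$. Sassano [8] and Nobili and Sassano [6] developed lifting procedures and further classes of facets. Treating the support of an inequality separately from its zero coefficients is a familiar idea in this literature. Subtracting two solutions that differ in one coordinate is a textbook device [5].

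The closest general viewpoint is that of Lamothe, Contardo, and Gruson [4]. They characterize facets through *tilting vectors*, which describe how an inequality can rotate about its contact points, and they also exploit zero coefficients. We work on the dual side, with the span of the contact points. We claim none of these general ideas as new. Our contribution is to compute that span for vitality inequalities and to obtain the whole theorem from the computation.

## 3 Mathematical Formulation

Let $\Delta$ be a finite ground set and let $\hat\Omega\subseteq 2^\Delta$ be the family of critical structures.

**Assumption 1.** Every subset of $\Delta$ is a strategy for the leader, and $|T|\ge 2$ for all $T\in\hat\Omega$.

This is the standing assumption of [9, Section 4], and it is in force from here on.

**Definition 1** (Free Set/Feasible Strategy)**.** A subset of $\Delta$ is *free* if it contains no critical structure. A strategy $U\subseteq\Delta$ is *feasible* if $\Delta\setminus U$ is free.

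In the notation of [9], the free sets are those outside $\uparrow\hat\Omega$. Every subset of a free set is free.

Feasibility is defined in [9] by requiring $T\setminus U\notin\hat\Omega$ for all $T\in\hat\Omega$. The two definitions agree. A critical $T$ that is disjoint from $U$ equals $T\setminus U$, and conversely, a critical $T\setminus U$ is disjoint from $U$. Games with two ground sets, in which the leader must meet every *witness* of every critical structure, also fit Definition 1. One takes $\hat\Omega$ to be the family of those witnesses and imposes Assumption 1 on it.

Write $\chi^U\in\mathbb R^\Delta$ for the indicator vector of $U$, and let

$$\mathscr P=\operatorname{conv}\{\chi^U \mid U \text{ is feasible}\}.$$

By Assumption 1, the set $\Delta$ and all the sets $\Delta\setminus\{a\}$ are feasible. Hence $\dim\mathscr P=|\Delta|$.

## 4 Polyhedral Analysis

### 4.1 Vitality Inequalities

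Fix a set $S\subseteq\Delta$ that is not free. The next two definitions are from [9].

**Definition 2** (Vital Component/Disjoint Decomposition)**.** A *vital component* of $S$ is a set $C\subseteq S$ such that $S\setminus C$ is free. A *disjoint decomposition* is a partition $\{\mathcal V_i\}_{i\in I}$ of the inclusion-minimal vital components such that the sets $W_i=\bigcup_{C\in\mathcal V_i}C$ are pairwise disjoint.

The set $S$ is a vital component and $\emptyset$ is not, so minimal vital components exist and are nonempty. Fix any disjoint decomposition. The finest one is used in [9], but the proof does not depend on this choice. Put

$$\gamma_i=\min_{C\in\mathcal V_i}|C|,\qquad \mathcal B_i=\{C\in\mathcal V_i \mid |C|=\gamma_i\},\qquad \mathcal B=\bigcup_{i\in I}\mathcal B_i,$$

and let $W=\bigcup_{i\in I}W_i\subseteq S$ and $Z=\Delta\setminus W$.

**Definition 3** (Vitality Inequality)**.** The *vitality inequality* of $S$ is

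$$\alpha(\mathbf x):=\sum_{i\in I}\frac1{\gamma_i}\sum_{a\in W_i}x_a\ \ge\ 1.\tag{1}$$

Multiplying by $\prod_i\gamma_i$ gives the form used in [9]. The support of (1) is $W$. We call a strategy $U$ *tight* if it is feasible and $\alpha(\chi^U)=1$.

The following observation appears in [9], in Theorem 4 and at the start of the proof of Theorem 5. We include its proof.

**Lemma 1.** *Every feasible strategy $U$ satisfies* (1)*, and it is tight if and only if $U\cap W\in\mathcal B$.*

*Proof.* Since $S\setminus U$ is free, $U\cap S$ is a vital component. It therefore contains a minimal one, say $C\in\mathcal V_i$, and

$$\alpha(\chi^U)\ge\alpha(\chi^C)=|C|/\gamma_i\ge1 .$$

The coefficients on $W$ are positive, so equality forces $U\cap W=C\in\mathcal B_i$. Conversely, if $U\cap W\in\mathcal B$, then $\alpha(\chi^U)=\alpha(\chi^{U\cap W})=1$. □

### 4.2 Facial Analysis of Vitality Inequalities

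Let $F$ be the face of $\mathscr P$ induced by (1). Conditions 1 and 2 below are those of [9, Theorem 5]. Condition 2′ is condition 2 with $S$ replaced by $W$.

- **Condition 1.** Each $\mathcal B_i$ contains $|W_i|$ sets with affinely independent indicator vectors.
- **Condition 2.** For each $a\in\Delta\setminus S$, there is a $C\in\mathcal B$ such that $(S\setminus C)\cup\{a\}$ is free.
- **Condition 2′.** For each $a\in\Delta\setminus W$, there is a $C\in\mathcal B$ such that $(W\setminus C)\cup\{a\}$ is free.

To measure how far these are from holding, let $r_i$ be the linear rank of $\{\chi^C\mid C\in\mathcal B_i\}$, and let

$$A=\{a\in Z\mid (W\setminus C)\cup\{a\}\text{ is free for some }C\in\mathcal B\}.$$

**Theorem 1.** *Under Assumption 1, for every set $S$ that is not free and every disjoint decomposition,*

$$\dim F=\sum_{i\in I}r_i+|A|-1,\tag{2}$$

*and $F$ is a facet of $\mathscr P$ if and only if conditions 1 and 2′ hold. In particular:*

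*(a) conditions 1 and 2 together are sufficient for $F$ to be a facet;*

*(b) condition 1 is necessary;*

*(c) if $S=W$, then condition 2 is necessary, whatever the values $\gamma_i$.*

*Proof.* Let $L$ be the linear span of the indicator vectors of the tight strategies. Let $\pi:L\to\mathbb R^W$ be the restriction to the coordinates in $W$.

*The image.* By Lemma 1, every tight strategy restricts to a member of $\mathcal B$. Every $C\in\mathcal B$ arises in this way: the strategy $C\cup Z$ has the free complement $W\setminus C\subseteq S\setminus C$, so it is feasible and hence tight. Since the sets $W_i$ are disjoint, the image of $\pi$ has dimension $\sum_i r_i$.

*The kernel.* If $a\in A$, choose $C$ as in the definition of $A$. Then both $C\cup Z$ and $C\cup(Z\setminus\{a\})$ are tight, and subtracting their indicator vectors gives $\chi^{\{a\}}\in\ker\pi$.

If $a\in Z\setminus A$, then every tight $U$ contains $a$. Otherwise the free set $\Delta\setminus U$ would contain $(W\setminus C)\cup\{a\}$ for $C=U\cap W\in\mathcal B$. The linear equation $x_a=\alpha(\mathbf x)$ therefore holds on the generators of $L$, where both sides equal 1, and so on all of $L$. As $\alpha$ vanishes on $\ker\pi$, so does $x_a$. Thus $\{\chi^{\{a\}}\mid a\in A\}$ is a basis of $\ker\pi$.

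*The count.* By rank–nullity, $\dim L=\sum_i r_i+|A|$. Affine and linear independence coincide on the hyperplane $\alpha(\mathbf x)=1$. Hence $\dim F=\dim L-1$, which is (2). For the same reason, condition 1 says that $r_i=|W_i|$ for all $i$. Condition 2′ says that $A=Z$. Since $r_i\le|W_i|$, $A\subseteq Z$, and $\sum_i|W_i|+|Z|=|\Delta|$, we have $\dim F=|\Delta|-1$ exactly when both conditions hold.

This gives (b) and (c). For (a), we check that condition 2 implies condition 2′. If $a\notin S$, the set $C$ given by condition 2 works, because $W\subseteq S$. If $a\in S\setminus W$, any $C\in\mathcal B$ works, because $(W\setminus C)\cup\{a\}\subseteq S\setminus C$. □

### 4.3 Examples of Vitality Inequalities

Statements (a) and (b) are the first two assertions of [9, Theorem 5]. The third says that condition 2 is necessary whenever all the $\gamma_i$ equal the minimum size $\gamma_S$ of a vital component. The hypothesis $S=W$ is not stated there, but the proof uses it in the identity $\sum_i|W_i|=|S|$. Without this hypothesis the assertion is false.

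**Example 1** (A Generating Set Larger Than the Support)**.** Let $\Delta=\{1,2,3,4\}$ and $\hat\Omega=\{\{1,2\},\{3,4\}\}$. This is shortest path interdiction on two internally disjoint critical paths with two edges each. Take $S=\{1,2,3\}$. Its minimal vital components are $\{1\}$ and $\{2\}$, so $\gamma_1=\gamma_2=\gamma_S=1$ and (1) reads $x_1+x_2\ge1$.

This inequality defines a facet, since the four tight vectors

$$(1,0,1,1),\quad(0,1,1,1),\quad(1,0,0,1),\quad(1,0,1,0)$$

are linearly independent. Yet condition 2 fails at $a=4$, because $(S\setminus C)\cup\{4\}$ contains $\{3,4\}$ for both choices of $C$. ■

The next example has unequal coefficients, a case in which [9] makes no claim about the necessity of condition 2.

**Example 2** (Unequal Coefficients)**.** Let $\Delta=\{1,\dots,5\}$, $S=\{1,2,3,4\}$, and $\hat\Omega=\{\{1,2,3\},\{1,2,4\},\{1,3,4\}\}$. The finest disjoint decomposition has the parts $\mathcal V_1=\{\{1\}\}$ and $\mathcal V_2=\{\{2,3\},\{2,4\},\{3,4\}\}$. So $W=S$, and (1) is equivalent to

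$$2x_1+x_2+x_3+x_4\ge2 .$$

Here $r_1=1$, $r_2=3$, and $A=\{5\}$. By (2), $\dim F=4$, so $F$ is a facet.

Now add the critical structures $\{1,5\}$ and $\{2,3,5\}$. Neither lies in $S$, so the inequality and the ranks do not change. However, $A$ becomes empty, so $\dim F=3$ and $F$ is no longer a facet. ■

### 4.4 Further Discussion

It remains to see that the hypothesis $S=W$ in (c) excludes no inequality. This is a standard fact about blocking clutters (see [3] for the general theory), and it is not needed for Theorem 1.

**Proposition 1.** *The set $W$ is the union of the minimal critical structures contained in $S$. The sets $S$ and $W$ have the same minimal vital components, and hence the same vitality inequalities.*

*Proof.* Let $\mathcal T$ be the family of minimal critical structures contained in $S$. The minimal vital components of $S$ are exactly the minimal sets that meet every member of $\mathcal T$. By minimality they lie in $\bigcup\mathcal T$, so $W\subseteq\bigcup\mathcal T$.

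Conversely, let $a\in T\in\mathcal T$. The set $T\setminus\{a\}$ is free, so $(S\setminus T)\cup\{a\}$ is a vital component. A minimal vital component inside it must meet $T$, and so contains $a$. Thus $W=\bigcup\mathcal T$.

It follows that $\mathcal T$ is also the family of minimal critical structures contained in $W$, which gives the second claim. □

## 5 Conclusion

Under the standing assumptions of Wei and Walteros, the facet theorem for vitality inequalities follows from the image and the kernel of one coordinate projection. This computation replaces the construction of a full independent family of solutions, the separate rank estimate, and the analysis of a second vitality inequality. Removing the last of these also removes the equal-coefficient restriction. Once the second condition is stated for the support of the inequality, the two conditions are necessary and sufficient, and formula (2) gives the number of dimensions lost when either fails.
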